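\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ELL}{\mathrm{L}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WIPI}{\mathrm{WIPI}}
\newcommand{\BI}{\beta_{\mathrm I}}
\newcommand{\BF}{\beta_{\mathrm F}}
\newcommand{\jx}{\langle x\rangle}

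\title{\textbf{Weak iterated Poincar\'e inequalities characterise the
convergence of nonreversible Markov processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.7em}
\setlength{\parindent}{0pt}

\begin{abstract}
We give a functional inequality that is necessary and sufficient for a strongly
continuous Markov semigroup with an invariant probability measure to converge in
$\ELL^2$, uniformly over bounded observables. It is the weak iterated Poincar\'e
inequality of Gao, Roberts and Wang, imposed on two independent copies of the
process. No reversibility, irreducibility or spectral gap is assumed. The
inequality characterises polynomial rates up to a constant factor. Its versions
with higher powers of the generator characterise stretched exponential and
geometric rates up to a constant in the exponent. For second-order lifts, weak
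flow Poincar\'e inequalities of fixed duration cannot improve on a polynomial rate
of the underlying diffusion. Our criterion, in contrast, shows that Langevin
dynamics with friction decaying like $1/|x|$ attains the full square-root speed-up
for a class of targets that includes Student distributions in every dimension. For
the potential $(1+|x|^2)^{\alpha/2}$, $0<\alpha<1$, position-dependent friction can
produce geometric convergence if and only if $\alpha\ge 2/3$.
\end{abstract}

\section{Introduction}

Nonreversible samplers such as underdamped Langevin dynamics and the Zig-Zag
process are designed to replace diffusive motion by ballistic motion.
\cite{EL-lifts} described them as second-order lifts of reversible diffusions, and
proved that lifting reduces the relaxation time by at most a square root.
\cite{GRW} obtained a corresponding limitation for diffusions without a spectral
gap. Whether it is attained in $\ELL^2$ was left open there, even for the Cauchy
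distribution on the line.

Behind this lies a more basic question: which inequality for the generator governs
the subgeometric convergence of a nonreversible process? For reversible processes,
and more generally for normal generators, the answer is the weak Poincar\'e
inequality of \cite{RW}. For kinetic processes, sufficient conditions were given by
\cite{GW}, \cite{ADW} and \cite{BSWW}. In discrete time, \cite{ALPW26} constructed a
convergent chain whose multiplicative reversibilisation satisfies no weak Poincar\'e
inequality. In the exponential regime the question was recently answered by
\cite{EL-relax}, following work of \cite{Chatterjee} and \cite{Xu} on time averages:
the $\ELL^2$ relaxation time is equivalent to the inverse singular value gap of the
\emph{two-point motion}, which consists of two independent copies of the process.
Their proof uses the Gearhart--Pr\"uss theorem, which concerns the operator norm on
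a Hilbert space. The versions of that theorem for slower decay surveyed by
\cite{CST} measure the observable through the generator, and not through its
supremum.

In this paper we answer the question in the subgeometric regime. The starting point
is the \emph{weak iterated Poincar\'e inequality} (WIPI)
\[
 \|f\|^2\le s\|\cL f\|^2+\BI(s)\|f\|_\osc^2,\qquad s>0,
\]
for centred $f$, where $\BI(s)\to0$ as $s\to\infty$. \cite{GRW} introduced it as an
intermediate step, and pointed out that it does not imply convergence. We show that
it becomes equivalent to convergence once it is imposed on the two-point motion.

There are three contributions. Write $\gamma(t)$ for the supremum of $\|P_tf\|^2$
over centred $f$ of oscillation at most one. First, for every strongly continuous
Markov semigroup with an invariant probability measure, $\gamma(t)\to0$ if and only
if the two-point motion satisfies a WIPI, and $\gamma(t)=O(t^{-p})$ if and only if
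one can take $\BI(s)=O(s^{-p/2})$. This follows from a nonasymptotic equivalence
with universal constants (Theorem~\ref{thm:main}). Second, we introduce WIPIs of
higher order, which characterise stretched exponential and geometric decay of
$\gamma$. If $\gamma(t)\to0$ is already known, then a single copy of the process
suffices for polynomial and stretched exponential rates
(Corollary~\ref{cor:rates}). Finally, we return to lifts. We show that weak flow
Poincar\'e inequalities of fixed duration cannot detect a polynomial acceleration
(Proposition~\ref{prop:lift}). The square-root speed-up nevertheless occurs for
Langevin dynamics with decaying friction, under a growth condition, a lower bound
on the Hessian and a doubling condition on the tails (Theorem~\ref{thm:poly}). We
also verify the conjecture of \cite{GRW} for the Cauchy distribution, and find the
threshold for geometric convergence of Langevin dynamics with a stretched
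exponential target (Theorem~\ref{thm:stretched}).

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:WPI} presents the
inequalities. Section~\ref{sec:comparison} contains the central step, a comparison
between a semigroup and its time averages. The characterisation is stated and proved
in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Two proofs
concerning Langevin dynamics are deferred to the appendix.

\section{Two-point motion and second-order lifts}
\label{sec:setting}

Let $(\mathsf E,\mathcal F,\mu)$ be a probability space with $\mathcal F$ countably
generated. Throughout, $(P_t)_{t\ge0}$ is a semigroup of Markov kernels that leaves
$\mu$ invariant and is strongly continuous on $\ELL^2(\mu)$, with generator
$(\cL,\cD(\cL))$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to
the $\ELL^2$ space of the invariant measure under discussion. We write
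$\ELL_0^\infty$ for the bounded real functions of mean zero, and
$\|f\|_\osc=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. For
$f\in\ELL_0^\infty$ we have $\|f\|\le\frac12\|f\|_\osc$ and
$\|f\|_\infty\le\|f\|_\osc$, and $P_t$ increases none of these three norms. Our
object is the nonincreasing function
\[
 \gamma(t):=\sup\{\|P_tf\|^2: f\in\ELL_0^\infty,\ \|f\|_\osc\le1\}.
\]
It is the actual convergence error, as opposed to a bound derived from an inequality.
With total variation normalised to be at most one,
\begin{equation}\label{eq:TV}
 \gamma(t)\le\int\|P_t(x,\cdot)-\mu\|_{\mathrm{TV}}\,\mu(\mathrm dx).
\end{equation}

\begin{definition}
The \emph{two-point motion} is the semigroup $P_t^{(2)}=P_t\otimes P_t$ on
$\ELL^2(\mu\otimes\mu)$. Its generator is denoted by $\cL^{(2)}$.
\end{definition}

\begin{definition}[\citealp{EL-lifts}]
Let $(P_t)$ be reversible, and put $\cE(f)=\langle f,-\cL f\rangle$. Let $(\hat P_t)$
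be a semigroup as above on a product $\mathsf E\times\mathsf V$, with generator $\hL$
and an invariant measure $\hat\mu$ whose first marginal is $\mu$. Regard functions on
$\mathsf E$ as functions on the product. Then $(\hat P_t)$ is a \emph{second-order
lift} of $(P_t)$ if $\cD(\cL)\subset\cD(\hL)$ and, for $f,g\in\cD(\cL)$,
\[
 \langle g,\hL f\rangle=0,\qquad \|\hL f\|^2=2\,\cE(f).
\]
\end{definition}

Quantities that belong to a lift carry a hat. The letters $c,C$ denote positive
constants whose values may change from line to line.

\section{Weak Poincar\'e inequalities}
\label{sec:WPI}

We first recall three inequalities, due respectively to \cite{RW}, \cite{BSWW} and
\cite{GRW}.

\begin{definition}
Let $\beta,\BF,\BI:(0,\infty)\to[0,\infty)$ decrease to zero. The \emph{weak
Poincar\'e inequality} (WPI), the \emph{weak flow Poincar\'e inequality} (WFPI) of
duration $T>0$, and the \emph{weak iterated Poincar\'e inequality} (WIPI) state
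respectively that, for all $s>0$ and $f\in\ELL_0^\infty\cap\cD(\cL)$,
\begin{align}
 \|f\|^2&\le s\langle f,-\cL f\rangle+\beta(s)\|f\|_\osc^2,\label{eq:WPI}\\
 \int_0^T\|P_tf\|^2\dif t&\le s\int_0^T\langle P_tf,-\cL P_tf\rangle\dif t
   +\BF(s)\|f\|_\osc^2,\label{eq:WFPI}\\
 \|f\|^2&\le s\|\cL f\|^2+\BI(s)\|f\|_\osc^2.\label{eq:WIPI}
\end{align}
We write $\beta^\star$ and $\BI^\star$ for the smallest nonnegative functions for
which \eqref{eq:WPI} and \eqref{eq:WIPI} hold, whether or not they tend to zero, and
$\BI^{(2)}$ for the function $\BI^\star$ of the two-point motion.
\end{definition}

Following \cite{ALPW22}, we associate with each $\beta$ the function
$K^*(v)=\sup_{s>0}(v-\beta(s))/s$, with the same subscript. A WFPI gives
$\gamma(t)\le T^{-1}F_T^{-1}(t-T)$ for $t>T$, where
$F_T(x)=\int_x^{T/4}\dif v/(2K_{\mathrm F}^*(v))$. The limitation in \cite{GRW}
concerns the bounds obtained in this way. Part 1 of the next proposition is their
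argument applied to the actual error. Part 2 shows that the WFPI is subject to a much
stronger restriction.

\begin{proposition}\label{prop:lift}
Let $(\hat P_t)$ be a second-order lift of $(P_t)$, and let $\beta^\star$ belong to
$(P_t)$.
\begin{enumerate}
\item For all $t>0$, $\hat\gamma(t)\ge\frac12\beta^\star(4t^2)$.
\item If $(\hat P_t)$ satisfies a WFPI of duration $T$, then
$\BF(s)\ge\frac T2\beta^\star(2Ts+4T^2)$ for all $s>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f\in\ELL_0^\infty\cap\cD(\cL)$. Since $\|\hat P_tf-f\|\le t\|\hL f\|$, we have
\begin{equation}\label{eq:short}
 \|f\|^2\le2\|\hat P_tf\|^2+4t^2\cE(f),
\end{equation}
which gives part 1. The symmetric form
$-\langle u,\hL u'\rangle-\langle\hL u,u'\rangle$ is nonnegative on $\cD(\hL)$ and
vanishes at $(f,f)$. By the Cauchy--Schwarz inequality,
$\langle f,\hL u\rangle=-\langle\hL f,u\rangle$ for all $u\in\cD(\hL)$. Hence
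\begin{align*}
 \int_0^T\langle\hat P_tf,-\hL\hat P_tf\rangle\dif t
 &=\tfrac12\big(\|f\|^2-\|\hat P_Tf\|^2\big)\le\langle f,f-\hat P_Tf\rangle\\
 &=\int_0^T\langle\hL f,\hat P_tf-f\rangle\dif t\le T^2\cE(f).
\end{align*}
Averaging \eqref{eq:short} over $[0,T]$ and using \eqref{eq:WFPI}, we obtain
\[
 \|f\|^2\le(2Ts+4T^2)\cE(f)+\tfrac2T\BF(s)\|f\|_\osc^2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:WFPI}
Suppose that $\beta^\star(s)\ge cs^{-p}$ for large $s$. Part 2 gives
$K_{\mathrm F}^*(v)\le Cv^{1+1/p}$ for small $v$, and so $F_T^{-1}(t)\ge ct^{-p}$ for
large $t$. This strengthens the lower bound $ct^{-2p}$ of
\citet[Theorem 6.2]{GRW}. In particular, a WFPI of fixed duration cannot show that a
lift improves the exponent $p$.
\end{remark}

We shall work instead with the following family of inequalities.

\begin{definition}[WIPI of order $k$]
Let $k\ge1$ be an integer and let $\tau,\eps\ge0$. The generator $\cL$ satisfies
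$\WIPI_k(\tau,\eps)$ if
\[
 \|f\|\le\tau^k\|\cL^kf\|+\eps\|f\|_\osc
 \qquad\text{for all }f\in\ELL_0^\infty\cap\cD(\cL^k).
\]
\end{definition}

Inequality \eqref{eq:WIPI} implies $\WIPI_1(\sqrt s,\sqrt{\BI(s)})$. Conversely,
$\WIPI_1(\tau,\eps)$ with $\tau>0$ implies $\BI^\star(2\tau^2)\le2\eps^2$. Each of
these inequalities passes from $\cL^{(2)}$ to $\cL$, by taking functions of one
coordinate.

\section{Comparison of a semigroup with its time averages}
\label{sec:comparison}

A WIPI directly controls the process observed at a random time. The purpose of this
section is to remove the randomisation.

\begin{definition}
Let $\eta,\eps\ge0$. A $\mu$-invariant Markov operator $Q$ is an
\emph{$(\eta,\eps)$-contraction} if
\[
 \|Qf\|\le\eta\|f\|+\eps\|f\|_\osc\qquad\text{for all }f\in\ELL_0^\infty.
\]
\end{definition}

For a probability measure $\rho$ on $[0,\infty)$ and $\omega\in\mathbb R$, define on
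the complex space $\ELL^2(\mu)$ the operators
\[
 P_{\rho,\omega}=\int e^{-2\pi i\omega s}P_s\,\rho(\mathrm ds),\qquad
 P_\rho=P_{\rho,0}.
\]
They have norm at most one, they preserve the functions of mean zero, and
\begin{equation}\label{eq:dom}
 P_{\sigma,\omega}P_{\rho,\omega}=P_{\sigma*\rho,\omega},\qquad
 |P_{\rho,\omega}g|\le P_\rho|g|.
\end{equation}
We define $P^{(2)}_\rho=\int P_s^{(2)}\rho(\mathrm ds)$ in the same way, so that both
copies are observed at the same random time.

\begin{theorem}\label{thm:deaverage}
Let $H>0$, and let $\rho$ be any probability measure on $[0,H]$.
\begin{enumerate}
\item If $P_\rho^{(2)}$ is an $(\eta,\eps)$-contraction, then $P_{5H}$ is a
$(16\eta,40\eps)$-contraction.
\item If $P_\rho$ is an $(\eta,\eps)$-contraction, then $P_{T+3H}$ is a
$(7\sqrt{\gamma(T)}+3\eta,\,5\eps)$-contraction for every $T\ge0$.
\end{enumerate}
\end{theorem}

The rotation of a circle shows that the term $\sqrt{\gamma(T)}$ cannot be omitted.

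As for the Gearhart--Pr\"uss theorem, the proof uses the Fourier transform $g_\omega$
of a piece of the orbit $s\mapsto P_sf$. The difficulty is that Plancherel's theorem
bounds $\big\|\int|g_\omega|^2\dif\omega\big\|_\infty$ but not
$\int\|g_\omega\|_\infty^2\dif\omega$, so the hypothesis cannot be applied to each
frequency separately. The next lemma applies it to all frequencies together. It is a
form of Grothendieck's ``little'' inequality, and the Gaussian argument is classical;
see \cite{Pisier}. Put $c_0=\sqrt{\pi/2}$.

\begin{lemma}\label{lem:Groth}
Let $Q$ be an $(\eta,\eps)$-contraction. Let $u_\omega(x)$ be real and jointly
measurable, and suppose that $S=(\int_{\mathbb R}u_\omega^2\dif\omega)^{1/2}$ is
bounded. Then
\[
 \Big(\int_{\mathbb R}\|Qu_\omega-\mu(u_\omega)\|^2\dif\omega\Big)^{1/2}
 \le c_0\big(\eta\|S\|+2\eps\|S\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Write $Q_0u=Qu-\mu(u)$. Choose a real orthonormal basis $(e_j)$ of
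$\ELL^2(\mathbb R)$ and set $a_j=\int u_\omega e_j(\omega)\dif\omega$. By Parseval's
identity, $\sum_ja_j^2=S^2$, and the square of the left-hand side equals
$\sum_j\|Q_0a_j\|^2$. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian
variables, and put
\[
 w=\Big(\sum_{j\le n}a_j^2\Big)^{1/2}
 \operatorname{sign}\Big(\sum_{j\le n}\xi_ja_j\Big).
\]
By rotational invariance, $a_j=c_0\,\mathbb E[\xi_jw]$ for $j\le n$. Bessel's
inequality for the orthonormal system $(\xi_j)$ gives
$\sum_{j\le n}\|Q_0a_j\|^2\le c_0^2\,\mathbb E\|Q_0w\|^2$. Since $|w|\le S$, we have
$\|Q_0w\|\le\eta\|S\|+2\eps\|S\|_\infty$. Let $n\to\infty$.
\end{proof}

We combine this with the domination in \eqref{eq:dom}. Controlling all frequencies by
the frequency zero is a familiar device for positive semigroups; see \cite{Weis}.

\begin{proposition}\label{prop:key}
Let $H>0$ and $T\ge0$, and let $\rho$ and $\sigma$ be probability measures on $[0,H]$
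and $[T,T+H]$, respectively. Suppose that $P_\rho$ is an $(\eta,\eps)$-contraction,
and that
\begin{equation}\label{eq:delta}
 \|P_{\sigma,\omega}(b-\mu(b))\|\le\delta\|b\|_\infty
\end{equation}
for all $\omega\in\mathbb R$ and all bounded complex $b$. Put $q=\delta+c_0\eta$. Then,
for $n\ge1$ and $f\in\ELL_0^\infty$,
\[
 \|P_{nT+(2n+1)H}f\|\le\sqrt{2n+1}\,
 \Big(q^n\|f\|+2c_0\eps\sum_{j=0}^{n-1}q^j\,\|f\|_\osc\Big).
\]
\end{proposition}

\begin{proof}
Let $\chi$ be the uniform law on $[0,H]$, and put $\nu_j=\chi*(\sigma*\rho)^{*j}$ for
$j\ge0$. The measure $\nu_j$ has a density $p_j\le1/H$ supported in
$[jT,jT+(2j+1)H]$. Consequently
\[
 \frac1{2j+1}\le H\int p_j(s)^2\dif s\le1.
\]
Define
\[
 g^j_\omega=\sqrt H\,P_{\nu_j,\omega}f,\qquad
 S_j=\Big(\int_{\mathbb R}|g_\omega^j|^2\dif\omega\Big)^{1/2}.
\]
By strong continuity, $(s,x)\mapsto P_sf(x)$ has a jointly measurable version bounded
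by $\|f\|_\infty$. Plancherel's theorem, applied for each fixed $x$, gives
\[
 S_j(x)^2=H\int p_j(s)^2\,(P_sf(x))^2\dif s.
\]
As $\|P_sf\|$ is nonincreasing, it follows that
\begin{equation}\label{eq:S}
 \|S_j\|_\infty\le\|f\|_\osc,\qquad\|S_0\|\le\|f\|,\qquad
 \|P_{nT+(2n+1)H}f\|\le\sqrt{2n+1}\,\|S_n\|.
\end{equation}

Fix $j$ and $\omega$. Put $h=P_{\rho,\omega}g_\omega^j$ and $m=\mu(|g_\omega^j|)$, so
that $g_\omega^{j+1}=P_{\sigma,\omega}h$ and $m\le\|g_\omega^j\|$. We truncate $h$ at
height $m$: write $h=b+e$, where $b=h$ on $\{|h|\le m\}$ and $b=mh/|h|$ elsewhere. Then
$\|b\|_\infty\le m$ and, by \eqref{eq:dom},
\[
 |e|=(|h|-m)_+\le\big|P_\rho|g_\omega^j|-m\big|.
\]
Since $h$ has mean zero, $h=(b-\mu(b))+(e-\mu(e))$. Applying \eqref{eq:delta} to the
first term, we find
\[
 \|g_\omega^{j+1}\|\le\delta\|g_\omega^j\|
 +\big\|P_\rho|g_\omega^j|-\mu(|g_\omega^j|)\big\|.
\]
Now take the norm in $\ELL^2(\mathrm d\omega)$, and apply Lemma~\ref{lem:Groth} with
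$u_\omega=|g_\omega^j|$. This yields
\[
 \|S_{j+1}\|\le q\|S_j\|+2c_0\eps\|f\|_\osc.
\]
The claim follows by iteration and \eqref{eq:S}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deaverage}]
The real and imaginary parts of a bounded function $b$ have oscillation at most
$2\|b\|_\infty$. Hence \eqref{eq:delta} holds as soon as
$\|P_{\sigma,\omega}f\|\le\frac\delta4\|f\|_\osc$ for all $f\in\ELL_0^\infty$.

For part 2, let $\sigma$ be the point mass at $T$, and take
$\delta=4\sqrt{\gamma(T)}$ and $n=1$. It remains to note that $4\sqrt3\le7$,
$\sqrt3c_0\le3$ and $2\sqrt3c_0\le5$.

For part 1 we may assume that $\eta\le1/16$ and $\eps\le1/80$, since otherwise the
conclusion is trivial. Functions of one coordinate show that $P_\rho$ is an
$(\eta,\eps)$-contraction. Let $f\in\ELL_0^\infty$, and let $g$ be complex with
$\|g\|=1$. By Jensen's inequality,
\[
 |\langle P_{\rho,\omega}f,g\rangle|^2
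 \le\int|\langle P_sf,g\rangle|^2\rho(\mathrm ds)
 =\big\langle P_\rho^{(2)}(f\otimes f),g\otimes\bar g\big\rangle
 \le\|P_\rho^{(2)}(f\otimes f)\|.
\]
The function $f\otimes f$ has mean zero and norm $\|f\|^2\le\frac14\|f\|_\osc^2$. If
$-a$ and $a'$ are the essential infimum and supremum of $f$, then
$\|f\otimes f\|_\osc\le\max(a,a')^2+aa'\le\|f\|_\osc^2$. Therefore
\[
 \|P_{\rho,\omega}f\|^2\le(\eta/4+\eps)\|f\|_\osc^2,
\]
and \eqref{eq:delta} holds with $\sigma=\rho$, $T=0$ and $\delta=2\sqrt{\eta+4\eps}$.
Then $q\le(2+c_0/4)\sqrt{\eta+4\eps}$, so that $q^2\le6(\eta+4\eps)\le1$.
Proposition~\ref{prop:key} with $n=2$, together with $\|f\|\le\frac12\|f\|_\osc$, gives
\[
 \|P_{5H}f\|\le\sqrt5\,\big(6\eta\|f\|+(12+4c_0)\eps\|f\|_\osc\big)
 \le16\eta\|f\|+40\eps\|f\|_\osc.\qedhere
\]
\end{proof}

\section{Main result}
\label{sec:main}

The following theorem holds for every semigroup as in Section~\ref{sec:setting}.

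\begin{theorem}\label{thm:main}
Let $k\ge1$ be an integer, let $t>0$, and let $\tau,\eps\ge0$.
\begin{enumerate}
\item If $\cL^{(2)}$ satisfies $\WIPI_k(\tau,\eps)$, then for all $f\in\ELL_0^\infty$,
\[
 \|P_tf\|\le16\Big(\frac{10k\tau}t\Big)^k\|f\|+40\eps\|f\|_\osc.
\]
\item Conversely, if $\|P_tf\|\le\frac14\,9^{-k}\|f\|+\eps\|f\|_\osc$ for all
$f\in\ELL_0^\infty$, then $\cL^{(2)}$, and hence also $\cL$, satisfies
$\WIPI_k(9t/k,\,4\cdot9^k\eps)$.
\item If $\cL$ satisfies $\WIPI_k(\tau,\eps)$, then for all $T\ge0$ and
$f\in\ELL_0^\infty$,
\[
 \|P_{T+t}f\|\le\Big(7\sqrt{\gamma(T)}+3\Big(\frac{6k\tau}t\Big)^k\Big)\|f\|
 +5\eps\|f\|_\osc.
\]
\end{enumerate}
\end{theorem}

We call a positive nonincreasing function $r$ on $[0,\infty)$ \emph{doubling}, with
constant $B$, if $r(t)\le Br(2t)$ for all $t$. The basic example is $(1+t)^{-p}$.

\begin{corollary}\label{cor:rates}
The following equivalences hold, with $O(\cdot)$ referring to $t\to\infty$.
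\begin{enumerate}
\item[(a)] $\gamma(t)\to0$ if and only if $\cL^{(2)}$ satisfies a WIPI.
\item[(b)] Let $r$ be doubling. Then $\gamma(t)=O(r(t))$ if and only if
$\BI^{(2)}(t^2)=O(r(t))$.
\item[(c)] Let $\theta>0$. Then $\gamma(t)=O(\exp(-ct^\theta))$ for some $c>0$ if and
only if there is $C$ such that $\cL^{(2)}$ satisfies
$\WIPI_k(Ck^{1/\theta-1},e^{-k})$ for every $k\ge1$.
\end{enumerate}
If $\gamma(t)\to0$, then (b) also holds with $\BI^\star$ in place of $\BI^{(2)}$, and
for $\theta<1$ statement (c) also holds with $\cL$ in place of $\cL^{(2)}$.
\end{corollary}

By \eqref{eq:TV}, the hypothesis $\gamma(t)\to0$ holds whenever the process converges
in total variation from almost every starting point. We also record a bound in the
$K^*$ parametrisation.

\begin{corollary}\label{cor:K}
Suppose either that $\cL^{(2)}$ satisfies a WIPI with function $\BI$ and $T_0=0$, or
that $\cL$ satisfies a WIPI with function $\BI$ and $\gamma(T_0)\le10^{-4}$. There is
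a universal constant $C$ such that, for $0<x<1/4$,
\[
 \gamma(t)\le x\qquad\text{whenever}\qquad
 t\ge C\int_{x/C}^{1/4}\Big(\frac{T_0}v+\frac1{\sqrt{vK_{\mathrm I}^*(v)}}\Big)\dif v.
\]
\end{corollary}

\begin{remark}
The transform $K^*\mapsto\sqrt{vK^*(v)}$ appears in \citet[Theorem 5.1]{GRW} as a
limit on what a WFPI can prove. Corollary~\ref{cor:K} shows that it also yields an
upper bound on the actual error.
\end{remark}

Besides Theorem~\ref{thm:deaverage}, the proof needs three elementary comparisons.

\begin{lemma}\label{lem:elementary}
Let $k\ge1$ and $H,t>0$.
\begin{enumerate}
\item Let $\rho$ be the law of a sum of $k$ independent uniform variables on
$[0,H/k]$. If $\cL$ satisfies $\WIPI_k(\tau,\eps)$, then $P_\rho$ is a
$((2k\tau/H)^k,\eps)$-contraction.
\item For $f\in\cD(\cL^k)$ we have
$\|f\|\le\big(\frac{9t}{2k}\big)^k\|\cL^kf\|+9^k\|P_tf\|$.
\item If $P_t$ is an $(\eta,\eps)$-contraction, then $P_t^{(2)}$ is a
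$(2\eta,2\eps)$-contraction.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_h=h^{-1}\int_0^hP_s\dif s$. This operator maps $\ELL^2$ into $\cD(\cL)$, commutes
with $\cL$ on $\cD(\cL)$, and satisfies $\cL A_h=(P_h-I)/h$.

For part 1, we have $P_\rho=A_h^k$ with $h=H/k$, so that
$\|\cL^kP_\rho f\|\le(2/h)^k\|f\|$. Apply the inequality to $P_\rho f$.

For part 2, put $h=t/k$ and expand
\[
 f=\sum_{j=0}^{2k}\binom{2k}j(I-P_h)^jP_h^{2k-j}f.
\]
The norm of $(I-P_h)^jP_h^{2k-j}f$ is at most $2^{j-k}h^k\|\cL^kf\|$ if $j\ge k$, and at
most $2^j\|P_tf\|$ if $j<k$. Finally, $\sum_j\binom{2k}j2^j=9^k$.

For part 3, identify $\mu$ with the operator $f\mapsto\mu(f)$, and write
\[
 P_t\otimes P_t-\mu\otimes\mu=(P_t-\mu)\otimes P_t+\mu\otimes(P_t-\mu).
\]
Apply the hypothesis to the sections of a bounded function $F$ of two variables, and
integrate over the other variable. Each of the two terms then maps $F$ to a function
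of norm at most $\eta\|F\|+\eps\|F\|_\osc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 1, apply Lemma~\ref{lem:elementary}(1) to the two-point motion with $H=t/5$,
and then Theorem~\ref{thm:deaverage}(1). For part 3, apply it to $(P_t)$ with $H=t/3$,
and then Theorem~\ref{thm:deaverage}(2). For part 2, let
$F\in\ELL_0^\infty\cap\cD((\cL^{(2)})^k)$. Parts 2 and 3 of the lemma give
\[
 \|F\|\le\Big(\frac{9t}{2k}\Big)^k\|(\cL^{(2)})^kF\|+\frac12\|F\|
 +2\cdot9^k\eps\|F\|_\osc,
\]
and it remains to absorb the middle term.
\end{proof}

\begin{lemma}\label{lem:dyadic}
Let $r$ be doubling with constant $B$, and let $a\ge0$ be nonincreasing. If
$a(2t)\le a(t)/(2B)+Cr(t)$ for all $t\ge t_0>0$, then $a(t)=O(r(t))$.
\end{lemma}

\begin{proof}
The numbers $y_j=a(2^jt_0)/r(2^jt_0)$ satisfy $y_{j+1}\le y_j/2+BC$, so they are
bounded. For $2^jt_0\le t\le2^{j+1}t_0$ we have $a(t)\le By_jr(t)$.
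\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Put $a=\sqrt\gamma$. If $P_t$ is an $(\eta,\eps)$-contraction, then applying it to
$P_sf$ gives
\begin{equation}\label{eq:step}
 a(s+t)\le\eta\,a(s)+\eps,\qquad s\ge0.
\end{equation}

\emph{Necessity.} By Theorem~\ref{thm:main}(2), both $\cL^{(2)}$ and $\cL$ satisfy
$\WIPI_k(9t/k,4\cdot9^ka(t))$ for all $k$ and $t$. For $k=1$ this gives
\[
 \BI^\star(162t^2)\le\BI^{(2)}(162t^2)\le2592\,\gamma(t),
\]
which settles (a) and (b). For (c), take $t=Mk^{1/\theta}$, with $M$ so large that
$4\cdot9^ka(t)\le e^{-k}$ for all $k\ge1$.

\emph{Sufficiency for two copies.} We use Theorem~\ref{thm:main}(1). In (a), it gives
$\limsup_{t\to\infty}a(t)\le40\sqrt{\BI(s)}$ for every $s$. In (b), take $k=1$ and
$\tau=t/M$. By \eqref{eq:step} and the doubling property, for large $t$,
\begin{equation}\label{eq:rec}
 a(2t)\le\frac{160}M\,a(t)+C_M\sqrt{r(t)}.
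\end{equation}
Choose $M$ large and apply Lemma~\ref{lem:dyadic} to $\sqrt r$. In (c), we obtain
$a(10eCk^{1/\theta})\le48e^{-k}$ for every $k$, which suffices since $a$ is monotone.

\emph{Sufficiency for one copy.} Assume $a(t)\to0$, and use Theorem~\ref{thm:main}(3).
In (b), take both times equal to $t/2$. Then \eqref{eq:rec} holds with
$7a(t/2)+36/M$ in place of $160/M$, and we conclude as before. In (c), put $M=6eC$.
By \eqref{eq:step} with $s=T$, and since $a\le1/2$,
\[
 a(2T+Mk^{1/\theta})\le7a(T)^2+7e^{-k}.
\]
Choose $T_0$ with $14a(T_0)\le e^{-1}$, and set
$T_{j+1}=2T_j+M(2^{j+1}+6)^{1/\theta}$. Since $98e^{-6}\le1/2$, induction gives
$14a(T_j)\le\exp(-2^j)$. As $\theta<1$, we have $T_j=O(2^{j/\theta})$, and the claim
follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
Put $\tau(v)=\sqrt{v/K_{\mathrm I}^*(v)}$. This function is finite and nonincreasing,
because $K_{\mathrm I}^*(v)/v=\sup_s(1-\BI(s)/v)/s$. If $\tau>\tau(v)$, there is $s$
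with $(v-\BI(s))/s>v/\tau^2$, and then $s<\tau^2$ and $\BI(s)<v$. Hence
$\WIPI_1(\tau(v),\sqrt v)$ holds. In either case of the corollary,
Theorem~\ref{thm:main} shows that $P_{T_0+640\tau(v)}$ is a
$(\frac14,40\sqrt v)$-contraction; if $\tau(v)=0$ this follows by continuity in time.

Take $v_j=4^{-j}/160^2$. Starting from $\gamma(0)\le1/4$ and using \eqref{eq:step}
repeatedly, we get $\gamma(t)\le4^{-n-1}$ for
$t\ge\sum_{j=1}^n(T_0+640\tau(v_j))$. By monotonicity this sum is at most
$640\int_{v_{n+1}}^{v_1}(T_0+\tau(v))\dif v/v$. Finally, choose $n$ with
$4^{-n-1}\le x<4^{-n}$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Exponential case}

The bounded functions in the domain of a generator form a core, because they are dense
and invariant under the semigroup. Thus $\WIPI_1(\tau,0)$ says that the singular value
gap is at least $1/\tau$. If this holds for $\cL^{(2)}$, then by
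Theorem~\ref{thm:main}(1) the norm of $P_{320\tau}$ on centred $\ELL^2$ functions is at
most $1/2$. Conversely, if $P_t$ has norm at most $1/2$, then
Theorem~\ref{thm:main}(2) at time $6t$ bounds the singular value gap of $\cL^{(2)}$
below by $1/(54t)$. The case $k=1$, $\eps=0$ is therefore the equivalence of
\citet[Theorem 12]{EL-relax}, with worse constants.

\subsection{Polynomial case}

Write $\jx=(1+|x|^2)^{1/2}$. Let $U$ be smooth on $\mathbb R^d$, with $U(x)\to\infty$ as
$|x|\to\infty$ and $e^{-U}$ integrable, and let $\mu\propto e^{-U}$. From now on
$(P_t)$ is the overdamped Langevin diffusion, with generator
$\cL=\frac12(\Delta-\nabla U\cdot\nabla)$. A \emph{friction} is a smooth, positive and
bounded function $\lambda$ on $\mathbb R^d$. The corresponding Langevin dynamics is
\begin{equation}\label{eq:Langevin}
 \mathrm dX_t=V_t\dif t,\qquad
 \mathrm dV_t=-\nabla U(X_t)\dif t-\lambda(X_t)V_t\dif t+\sqrt{2\lambda(X_t)}\dif B_t,
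\end{equation}
with differential operator
$\cA=v\cdot\nabla_x-\nabla U\cdot\nabla_v+\lambda(x)(\Delta_v-v\cdot\nabla_v)$.
Position-dependent friction was proposed as a means of acceleration by \cite{LimTao},
for strongly convex potentials. The next two statements are proved in the appendix.

\begin{lemma}\label{lem:regular}
The process \eqref{eq:Langevin} does not explode, leaves
$\hat\mu=\mu\otimes N(0,I_d)$ invariant, and is a second-order lift of $(P_t)$. The
space $C_c^\infty(\mathbb R^{2d})$ is a core for $\hL$. Every skeleton chain is
irreducible, compact sets are petite, and $\hat\gamma(t)\to0$.
\end{lemma}

\begin{proposition}\label{prop:Langevin}
Suppose that $\lambda(x)\to0$ as $|x|\to\infty$. Suppose also that, for some
$\Lambda\ge1$, we have $|\nabla\lambda|\le\Lambda\lambda^2$,
$\nabla^2U\ge-\Lambda\lambda^2I_d$ and
\begin{equation}\label{eq:weighted}
 \inf_{m\in\mathbb R}\int\lambda\,(u-m)^2\dif\mu
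 \le\Lambda\int\lambda^{-1}|\nabla u|^2\dif\mu,\qquad u\in C_c^\infty(\mathbb R^d).
\end{equation}
Then $\hL$ satisfies $\WIPI_1\big(CR,\,C\mu(\lambda\le1/R)^{1/2}\big)$ for all $R>0$,
where $C$ depends only on $\Lambda$.
\end{proposition}

\begin{theorem}\label{thm:poly}
Suppose that $x\cdot\nabla U(x)\ge d$ outside a compact set, that
$\nabla^2U\ge-C\jx^{-2}I_d$, and that $r(t)=\mu(|x|>t)$ is doubling. Then, as
$t\to\infty$:
\begin{enumerate}
\item the Langevin dynamics with friction $\lambda=\jx^{-1}$ satisfies
$\hat\gamma(t)\le Cr(t)$;
\item every second-order lift of $(P_t)$ satisfies $\hat\gamma(t)\ge c\,r(t)$;
\item the overdamped diffusion satisfies $\gamma(t)\asymp r(\sqrt t)$.
\end{enumerate}
The constants depend on $U$ and $d$.
\end{theorem}

\begin{proof}
We have $|\nabla\lambda|\le\lambda^2$. To check \eqref{eq:weighted} we use the Lyapunov
argument of \cite{CGGR}. Write $\nabla^*Y=-\operatorname{div}Y+\nabla U\cdot Y$. For
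$Y=x/\jx$, there is a ball $D$ such that
\[
 \nabla^*Y=\lambda\big(x\cdot\nabla U-d+|x|^2\jx^{-2}\big)\ge\lambda/2-C\mathbf 1_D.
\]
Multiply by $(u-m)^2$, where $m$ is the mean of $u$ on $D$, and integrate by parts.
This is justified by a cutoff and Fatou's lemma, since $u$ and $Y$ are bounded. We
obtain
\[
 \tfrac12\|\lambda^{1/2}(u-m)\|^2
 \le2\|\lambda^{1/2}(u-m)\|\,\|\lambda^{-1/2}\nabla u\|+C\int_D(u-m)^2\dif\mu.
\]
The Poincar\'e inequality on $D$ now gives \eqref{eq:weighted}. By
Proposition~\ref{prop:Langevin} and doubling, $\hat\beta_{\mathrm I}^\star(t^2)=O(r(t))$.
Part 1 follows from Lemma~\ref{lem:regular} and Corollary~\ref{cor:rates}.

Let $f_R$ be smooth with values in $[0,1]$, equal to $0$ for $|x|\le R$ and to $1$ for
$|x|\ge2R$, with $|\nabla f_R|\le2/R$. For large $R$, its variance is at least
$r(2R)/2$, while $\cE(f_R)\le2r(R)/R^2$. By doubling,
$\beta^\star(s)\ge c\,r(\sqrt s)$ for large $s$. Part 2 follows from
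Proposition~\ref{prop:lift}(1).

By the spectral theorem, $\|f\|^2-\|P_tf\|^2\le2t\cE(f)$. Hence
$\gamma(t)\ge\beta^\star(2t)\ge c\,r(\sqrt t)$. In the other direction, part 1 and
Proposition~\ref{prop:lift}(1) give $\beta^\star(s)\le Cr(\sqrt s)$. By \eqref{eq:WPI}
and Gr\"onwall's lemma, $\gamma(2t)\le e^{-2M}\gamma(t)+\beta^\star(t/M)$ for every
$M>0$. Lemma~\ref{lem:dyadic} completes the proof.
\end{proof}

\begin{remark}
For a Student distribution on $\mathbb R^d$ with $\nu>0$ degrees of freedom and any
scale matrix, the two rates are $\gamma(t)\asymp t^{-\nu/2}$ and
$\hat\gamma(t)\asymp t^{-\nu}$. With constant friction, \cite{BSWW} obtain the bound
$t^{-\nu/2}$; see \cite{BM} for lower bounds in total variation. By
Remark~\ref{rem:WFPI}, no WFPI of fixed duration yields the rate $t^{-\nu}$.
\end{remark}

\subsection{Example: Cauchy distribution}

Let $d=1$ and $U(x)=\log(1+x^2)$. The Zig-Zag process without refreshment lives on
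$\mathbb R\times\{-1,1\}$ and has generator
\[
 \hL f(x,v)=v\,\partial_xf(x,v)+(vU'(x))_+\big(f(x,-v)-f(x,v)\big).
\]
Polynomial bounds in total variation were proved by \cite{VR}. The following rates
were conjectured in \citet[Section 6.3]{GRW}.

\begin{corollary}
For the Cauchy distribution, as $t\to\infty$, the overdamped diffusion has
$\gamma(t)\asymp t^{-1/2}$ and the Zig-Zag process has $\hat\gamma(t)\asymp t^{-1}$.
\end{corollary}

\begin{proof}
The Zig-Zag process is a second-order lift \citep[Example 3]{EL-lifts}, so by
Theorem~\ref{thm:poly} only the upper bound on $\hat\gamma$ remains. The process
converges in total variation from every point \citep[Theorem 1]{BRZ}. Thus
$\hat\gamma(t)\to0$, and it suffices to prove a WIPI for one copy.

Since $U'$ is bounded, $\hL$ is a bounded perturbation of $v\partial_x$, and the
functions in its domain are locally absolutely continuous. Write
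$f\in\ELL_0^\infty\cap\cD(\hL)$ as $f=g(x)+vh(x)$. Then
\[
 \hL f=(h'-U'h)+v\,(g'-|U'|h),
\]
and so $\|h'-U'h\|\le\|\hL f\|$. Integrate $(e^{-U}h)'=e^{-U}(h'-U'h)$ from $x$ to
$+\infty$ if $x\ge0$, and to $-\infty$ otherwise. As $h$ is bounded, the
Cauchy--Schwarz inequality gives $|h(x)|\le C\jx^{3/2}\|\hL f\|$. On $\{xv\le0\}$ the
switching rate vanishes, so $|\partial_xf|=|\hL f|$ there. By the Cauchy--Schwarz
inequality again, $|f(x,v)-f(0,v)|\le C\jx^{3/2}\|\hL f\|$ on this set. Together, these
bounds give $|f(x,v)-g(0)|\le C\jx^{3/2}\|\hL f\|$ everywhere. We use this on
$\{|x|\le R\}$, for $R\ge1$, to obtain
\[
 \|f\|^2\le\|f-g(0)\|^2\le CR^2\|\hL f\|^2+R^{-1}\|f\|_\osc^2.
\]
Corollary~\ref{cor:rates} gives $\hat\gamma(t)=O(1/t)$.
\end{proof}

\subsection{Stretched exponential case}

The last example shows that, beyond doubling rates, a lift can converge faster than
the first-order bound of Corollary~\ref{cor:K} predicts.

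\begin{theorem}\label{thm:stretched}
Let $U=\jx^\alpha$ on $\mathbb R^d$ with $0<\alpha<1$, and put
$\theta=2\alpha/(2-\alpha)$. For the dynamics \eqref{eq:Langevin} and $t\ge1$:
\begin{enumerate}
\item for every friction, $\hat\gamma(t)\ge c\exp(-Ct^\theta)$;
\item for $\lambda=\jx^{\alpha/2-1}$, $\hat\gamma(t)\le C\exp(-ct^{\min(\theta,1)})$.
\end{enumerate}
The constants depend on $\alpha$ and $d$. In particular, $\hat\gamma$ decays
exponentially for some friction if and only if $\alpha\ge2/3$.
\end{theorem}

\begin{proof}
Start the process from $\hat\mu$. Jensen's inequality for the time average of $|V_s|$,
followed by Markov's inequality, gives
\[
 \mathbb P(|X_t-X_0|\ge R)\le e^{-R^2/(4t^2)}\,\mathbb Ee^{|V_0|^2/4}
 =2^{d/2}e^{-R^2/(4t^2)}.
\]
Let $f=\mathbf 1_{\{|x|>R\}}$ and $D=\{|x|>2R\}$, so that $\mu(D)\ge ce^{-CR^\alpha}$.
Take $R=Mt^{2/(2-\alpha)}$, for which $R^2/t^2=M^{2-\alpha}R^\alpha$. If $M$ is large,
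the probability above is at most $\mu(D)/4$, and $\mu(f)\le1/4$. Then
$\langle\mathbf 1_D,\hat P_tf-\mu(f)\rangle\ge\mu(D)/2$. By the Cauchy--Schwarz
inequality, $\hat\gamma(t)\ge\mu(D)/4$. This proves part 1.

For part 2 we use the following drift criterion, whose irreducibility and petiteness
hypotheses hold by Lemma~\ref{lem:regular}. Let $\cV\ge1$ be smooth, with
$\cA\cV\le-\varphi(\cV)$ outside a compact set, where $\varphi$ is positive, increasing,
concave and differentiable. If $\varphi$ is linear, then
$\|\hat P_t(z,\cdot)-\hat\mu\|_{\mathrm{TV}}\le C\cV(z)e^{-ct}$ \citep{DMT}. If
$\varphi'\to0$ at infinity, then the same distance is at most
$C\cV(z)/\varphi(\Phi^{-1}(t))$, where $\Phi(u)=\int_1^u\dif s/\varphi(s)$
\citep[Section 3]{DFG}.

As in \cite{Wu}, we perturb the energy $\cH=U+|v|^2/2$ by a cross term. Put
$y=\lambda(x)x$ and $W=\cH+\frac\alpha4\,y\cdot v$. We have $|y|\le\sqrt U$,
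$\nabla y\le\lambda I_d$ and $x\cdot\nabla U\ge\alpha U-1$. Hence
$\cH/2\le W\le3\cH/2$, $|\nabla_vW|^2\le4\cH$, and
\[
 \cA W\le\lambda\Big(d-|v|^2+\frac\alpha4\big(|v|^2-\alpha U+1+\sqrt U|v|\big)\Big)
 \le\lambda\Big(d+1-\frac{\alpha^2}8\cH\Big),
\]
where we used $\sqrt U|v|\le\alpha U/2+|v|^2/(2\alpha)$. Let $b=\alpha^2/64$ and
$\cV=e^{bW}$. Then $\hat\mu(\cV)<\infty$ and
\[
 \cA\cV=b\cV\big(\cA W+b\lambda|\nabla_vW|^2\big)
 \le b\lambda\cV\Big(d+1-\frac{\alpha^2}{16}\cH\Big).
\]
Since $\lambda=U^{1/2-1/\alpha}\ge\cH^{1/2-1/\alpha}$, we get
$\cA\cV\le-c\cV(\log\cV)^{-p}$ outside a compact set, with $p=1/\alpha-3/2$. If
$\alpha\ge2/3$, then $p\le0$ and $\varphi$ can be taken linear. Otherwise take
$\varphi(u)=cu(p+1+\log u)^{-p}$. As $1/(p+1)=\theta$, this choice gives
$\varphi(\Phi^{-1}(t))\ge c\exp(ct^\theta)$. In both cases we conclude by
\eqref{eq:TV}.
\end{proof}

\begin{remark}
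For this target, the exponent obtained by \cite{BSWW} with constant friction is
$\alpha/(2-\alpha)$. A radial test function that rises from $0$ to $1$ between $R$ and
$R+R^{1-\alpha}$ shows that $\beta^\star(s)\ge\exp(-Cs^{\alpha/(2-2\alpha)})$ for large
$s$. Every WIPI for a lift has $\BI(s)\ge\beta^\star(2s)$, and therefore
$K_{\mathrm I}^*(v)\le Cv\log(1/v)^{-(2-2\alpha)/\alpha}$ for small $v$. The rate
associated with $\sqrt{vK_{\mathrm I}^*(v)}$ is thus at best $\exp(-Ct^\alpha)$, whereas
$\min(\theta,1)>\alpha$. So this transform limits the bounds that a WFPI can give, but it
does not limit the actual error of a lift. By Corollary~\ref{cor:rates}(c), the
inequalities of higher order do capture the faster rate.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Add a constant to $U$ so that $U\ge0$, and put $\cH=U+|v|^2/2$. This function has
compact sublevel sets, and $\cA\cH\le d\|\lambda\|_\infty$, so there is no explosion. The
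martingale problem is therefore well posed. Since $\hat\mu(\cA f)=0$ for
$f\in C_c^\infty$, Echeverr\'ia's theorem \citep[Theorem 4.9.17]{EK} shows that $\hat\mu$
is invariant. For $f\in C_c^\infty(\mathbb R^d)$ we have
$f(X_t)-f(X_0)=\int_0^tV_s\cdot\nabla f(X_s)\dif s$. Hence $f\in\cD(\hL)$ and
$\hL f=v\cdot\nabla f$, which gives the two identities defining a lift. They extend to
$\cD(\cL)$, for which $C_c^\infty(\mathbb R^d)$ is a core.

As $\lambda>0$, H\"ormander's parabolic bracket condition holds. For the core property of
$\hL$ we follow \cite{HN}: it suffices to show that $(1-\cA)C_c^\infty$ is dense. Let
$u\in\ELL^2(\hat\mu)$ be orthogonal to this space. By hypoellipticity, $u$ is smooth and
$u=\cA^\dagger u$, where the formal adjoint $\cA^\dagger$ is obtained from $\cA$ by
changing the sign of $v\cdot\nabla_x-\nabla U\cdot\nabla_v$. This vector field
annihilates $\chi_n=\chi(\cH/n)$, where $\chi\in C_c^\infty(\mathbb R)$ equals one near
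zero. Multiplying by $\chi_n^2u$ and integrating by parts, we get
\[
 \|\chi_nu\|^2+\|\lambda^{1/2}\nabla_v(\chi_nu)\|^2
 =\|\lambda^{1/2}u\,\nabla_v\chi_n\|^2\le\frac Cn\|u\|^2.
\]
Hence $u=0$.

Hypoellipticity also gives the strong Feller property. Every smooth curve in the
position variable is realised by a control, since $\lambda>0$. By the support theorem,
each nonempty open set is therefore reached with positive probability, from every point
and at every positive time. Doob's theorem then gives convergence in total variation
from every point. Thus the skeleton chains are $\hat\mu$-irreducible, and
$\hat\gamma(t)\to0$ by \eqref{eq:TV}. Compact sets are petite because the skeletons are
Feller and $\hat\mu$ has full support \citep[Proposition 6.2.8]{MT}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Langevin}]
We solve a divergence equation and estimate its solution by Bochner's identity. This is
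a weighted and time-independent version of the method of \cite{CLW}. All constants
depend only on $\Lambda$, and matrices carry the Frobenius norm.

Let $G=\{\lambda>1/R\}$. We may assume that $G$ is nonempty, since otherwise the claim is
trivial. Take a smooth $\zeta_0:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac12]$ and
equals one on $[1,\infty)$, and put $\zeta=\zeta_0(R\lambda)$. Then $\zeta$ has compact
support, on which $\lambda\ge1/(2R)$, and $|\nabla\zeta|\le C\lambda\mathbf 1_{G^c}$.

\emph{Step 1: a test field.} Let $w\in C_c^\infty(G)$ satisfy $\mu(w)=0$ and $\|w\|\le1$.
By \eqref{eq:weighted},
\[
 |\langle w,u\rangle|\le\sqrt{\Lambda R}\,\|\lambda^{-1/2}\nabla u\|,
 \qquad u\in C_c^\infty(\mathbb R^d).
\]
The Riesz representation theorem gives a field $\psi$ in the $\ELL^2(\mu)$ closure of
$\{\lambda^{-1/2}\nabla u\}$ such that $\|\psi\|^2\le\Lambda R$ and
$\langle\psi,\lambda^{-1/2}\nabla u\rangle=\langle w,u\rangle$ for all such $u$. Thus
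$\psi=\lambda^{-1/2}\nabla h$ for some $h\in H^1_{\mathrm{loc}}$ with
$\nabla^*(\lambda^{-1}\nabla h)=w$. By elliptic regularity, $h$ is smooth. Define the
smooth and compactly supported field $\phi=\zeta\lambda^{-1}\nabla h$. Then
\begin{equation}\label{eq:phi}
 \|\lambda^{1/2}\phi\|^2\le CR,\qquad\|\phi\|\le CR,\qquad\nabla^*\phi=w-w_1,
\end{equation}
where $w_1=\lambda^{-1}\nabla\zeta\cdot\nabla h$. Since
$|w_1|\le C\lambda^{1/2}|\psi|\mathbf 1_{G^c}$, the function $w_1$ vanishes on $G$ and
$\|w_1\|\le C$.

For $Z=\lambda^{-1/2}\phi=\zeta\lambda^{-3/2}\nabla h$, two integrations by parts give
\[
 \|\nabla Z\|^2=\|\nabla^*Z\|^2+\tfrac12\|\nabla Z-(\nabla Z)^\top\|^2
 -\int Z\cdot\nabla^2U\,Z\dif\mu.
\]
The bounds on $\nabla\zeta$ and $\nabla\lambda$, and the symmetry of $\nabla^2h$, show that
\[
 |\nabla^*Z|\le\sqrt R\,|w|+C|\psi|,\qquad
 |\nabla Z-(\nabla Z)^\top|\le C|\psi|,\qquad\lambda|Z|\le|\psi|.
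\]
With the lower bound on $\nabla^2U$, we obtain $\|\nabla Z\|^2\le CR$. As
$\lambda^{-1/2}|\nabla\phi|\le|\nabla Z|+C|\psi|$, it follows that
\begin{equation}\label{eq:gradphi}
 \|\lambda^{-1/2}\nabla\phi\|^2\le CR.
\end{equation}

\emph{Step 2: the inequality.} Let $f\in\ELL_0^\infty\cap\cD(\hL)$ with
$\|f\|_\osc\le1$. Let $g(x)$ be its average over $v$, and put $f^\perp=f-g$. We claim
that
\begin{align}
 \|\lambda^{1/2}f^\perp\|^2&\le\langle f,-\hL f\rangle\le\|f\|\,\|\hL f\|,
 \label{eq:micro}\\
 \langle\hL f,v\cdot\phi\rangle&=\langle g,\nabla^*\phi\rangle
 -\big\langle f^\perp,(v\otimes v-I_d):\nabla\phi+\lambda\,v\cdot\phi\big\rangle.
 \label{eq:macro}
\end{align}
For functions in $C_c^\infty$, these follow from the Gaussian Poincar\'e inequality and
from computing $\cA^\dagger(v\cdot\phi)$. They extend to $\cD(\hL)$ by
Lemma~\ref{lem:regular}.

The function paired with $f^\perp$ in \eqref{eq:macro} has second moment in $v$ at most
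$2|\nabla\phi|^2+\lambda^2|\phi|^2$. Also $|g|\le1$, so that
$|\langle g,w_1\rangle|\le C\mu(G^c)^{1/2}$. By \eqref{eq:phi}--\eqref{eq:macro},
\[
 |\langle g,w\rangle|\le CN,\qquad
 N:=R\|\hL f\|+\big(R\|f\|\,\|\hL f\|\big)^{1/2}+\mu(G^c)^{1/2}.
\]
Taking the supremum over $w$ gives $\|(g-m)\mathbf 1_G\|\le CN$, where $m$ is the mean of
$g$ on $G$. Moreover, $\|f^\perp\mathbf 1_G\|\le N$ by \eqref{eq:micro}, and
$\|(f-m)\mathbf 1_{G^c}\|\le\mu(G^c)^{1/2}$. Hence $\|f\|\le\|f-m\|\le CN$. By Young's
inequality, $\|f\|\le CR\|\hL f\|+C\mu(G^c)^{1/2}$.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Andrieu et~al.(2021)]{ADW}
C.~Andrieu, P.~Dobson and A.~Q. Wang. Subgeometric hypocoercivity for
piecewise-deterministic Markov process Monte Carlo methods.
\emph{Electron. J. Probab.}, 26:1--26, 2021.

\bibitem[Andrieu et~al.(2022)]{ALPW22}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Comparison of Markov chains via weak
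Poincar\'e inequalities with application to pseudo-marginal MCMC.
\emph{Ann. Statist.}, 50:3592--3618, 2022.

\bibitem[Andrieu et~al.(2026)]{ALPW26}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Weak Poincar\'e inequalities for Markov
chains: theory and applications. \emph{Ann. Appl. Probab.}, 36:46--107, 2026.

\bibitem[Bierkens et~al.(2019)]{BRZ}
J.~Bierkens, G.~O. Roberts and P.-A. Zitt. Ergodicity of the zigzag process.
\emph{Ann. Appl. Probab.}, 29:2266--2301, 2019.

\bibitem[Bre\v{s}ar and Mijatovi\'c(2026)]{BM}
M.~Bre\v{s}ar and A.~Mijatovi\'c. Subexponential lower bounds for $f$-ergodic Markov
processes. \emph{Probab. Theory Related Fields}, 194:997--1054, 2026.

\bibitem[Brigati et~al.(2026)]{BSWW}
G.~Brigati, G.~Stoltz, A.~Q. Wang and L.~Wang. Explicit convergence rates of
underdamped Langevin dynamics under weighted and weak Poincar\'e--Lions inequalities.
\emph{Ann. Appl. Probab.}, 2026. arXiv:2407.16033.

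\bibitem[Cao et~al.(2023)]{CLW}
Y.~Cao, J.~Lu and L.~Wang. On explicit $L^2$-convergence rate estimate for underdamped
Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247:90, 2023.

\bibitem[Cattiaux et~al.(2010)]{CGGR}
P.~Cattiaux, N.~Gozlan, A.~Guillin and C.~Roberto. Functional inequalities for heavy
tailed distributions and application to isoperimetry.
\emph{Electron. J. Probab.}, 15:346--385, 2010.

\bibitem[Chatterjee(2025)]{Chatterjee}
S.~Chatterjee. Spectral gap of nonreversible Markov chains.
\emph{Ann. Appl. Probab.}, 35:2644--2677, 2025.

\bibitem[Chill et~al.(2020)]{CST}
R.~Chill, D.~Seifert and Y.~Tomilov. Semi-uniform stability of operator semigroups and
energy decay of damped waves. \emph{Philos. Trans. Roy. Soc. A}, 378, 2020.
arXiv:2007.04711.

\bibitem[Douc et~al.(2009)]{DFG}
R.~Douc, G.~Fort and A.~Guillin. Subgeometric rates of convergence of $f$-ergodic
strong Markov processes. \emph{Stochastic Process. Appl.}, 119:897--923, 2009.

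\bibitem[Down et~al.(1995)]{DMT}
D.~Down, S.~P. Meyn and R.~L. Tweedie. Exponential and uniform ergodicity of Markov
processes. \emph{Ann. Probab.}, 23:1671--1691, 1995.

\bibitem[Eberle and L\"orler(2026a)]{EL-lifts}
A.~Eberle and F.~L\"orler. Non-reversible lifts of reversible diffusion processes and
relaxation times. \emph{Probab. Theory Related Fields}, 194:173--203, 2026.

\bibitem[Eberle and L\"orler(2026b)]{EL-relax}
A.~Eberle and F.~L\"orler. Relaxation times of non-reversible Markov processes.
arXiv:2607.10801, version of October 2026.

\bibitem[Ethier and Kurtz(1986)]{EK}
S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and
Convergence}. Wiley, 1986.

\bibitem[Gao et~al.(2026)]{GRW}
M.~Gao, G.~O. Roberts and A.~Q. Wang. Limitations of nonreversible lifts for
subgeometric diffusions. arXiv:2611.18548, 2026.

\bibitem[Grothaus and Wang(2019)]{GW}
M.~Grothaus and F.-Y. Wang. Weak Poincar\'e inequalities for convergence rate of
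degenerate diffusion processes. \emph{Ann. Probab.}, 47:2930--2952, 2019.

\bibitem[Helffer and Nier(2005)]{HN}
B.~Helffer and F.~Nier. \emph{Hypoelliptic Estimates and Spectral Theory for
Fokker--Planck Operators and Witten Laplacians}. Springer, 2005.

\bibitem[Lim and Tao(2023)]{LimTao}
K.~Lim and M.~Tao. Appropriate state-dependent friction coefficient accelerates
kinetic Langevin dynamics. arXiv:2312.07817, 2023.

\bibitem[Meyn and Tweedie(2009)]{MT}
S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Second
edition, Cambridge University Press, 2009.

\bibitem[Pisier(2012)]{Pisier}
G.~Pisier. Grothendieck's theorem, past and present.
\emph{Bull. Amer. Math. Soc.}, 49:237--323, 2012.

\bibitem[R\"ockner and Wang(2001)]{RW}
M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates
of Markov semigroups. \emph{J. Funct. Anal.}, 185:564--603, 2001.

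\bibitem[Vasdekis and Roberts(2022)]{VR}
G.~Vasdekis and G.~O. Roberts. A note on the polynomial ergodicity of the
one-dimensional Zig-Zag process. \emph{J. Appl. Probab.}, 59:895--903, 2022.

\bibitem[Weis(1995)]{Weis}
L.~Weis. The stability of positive semigroups on $L_p$ spaces.
\emph{Proc. Amer. Math. Soc.}, 123:3089--3094, 1995.

\bibitem[Wu(2001)]{Wu}
L.~Wu. Large and moderate deviations and exponential convergence for stochastic damping
Hamiltonian systems. \emph{Stochastic Process. Appl.}, 91:205--238, 2001.

\bibitem[Xu(2026)]{Xu}
R.~Xu. Singular-value gap of nonreversible Markov processes. arXiv:2606.01683, 2026.

\end{thebibliography}
\end{document}
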